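\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Constrained adaptive sensing, one coordinate at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an $s$-sparse vector $\x\in\C^n$ is observed through $m$ of its Fourier coefficients, each corrupted by Gaussian noise of variance $\sigma^2$ and each selected in light of the earlier ones. Davenport, Massimino, Needell, and Woolf showed that the worst-case mean squared error is at least $ns\sigma^2/m$, even over signals of arbitrarily large norm. In this note we give a short scalar proof of their theorem. We place a Gaussian prior on the signal and condition on all but one of its real coordinates. The variance of the remaining coordinate is then the same whichever frequencies were selected, and the coordinates on which we conditioned certify that the signal is large. No matrix is inverted or diagonalized, no Bayes estimator is computed, and the prior is not truncated. The same argument gives their bound for restricted isometry ensembles, improved by a factor of two.
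\end{abstract}

\section{Introduction}

Suppose that a sparse signal is to be measured by a device that offers only a fixed list of linear measurements, and that we may look at each result before requesting the next. Davenport, Massimino, Needell, and Woolf~\cite{DMNW} call this problem \emph{constrained adaptive sensing}. Their main lower bound says that when the list consists of Fourier coefficients, the freedom to adapt is worth little at any signal-to-noise ratio (SNR).

Our aim is to show that this bound, with its exact constant, can be read off from the leading coefficient of a quadratic in one real variable. We begin by recalling how such bounds have been obtained before.

\subsection{Nonadaptive sensing}

When the sensing matrix $\A'$ is fixed in advance, a natural lower bound comes from telling the estimator the support $\Lambda$ of the signal. What remains is a linear regression on the columns $\A'_\Lambda$. Its minimax mean squared error (MSE) is $\sigma^2$ times the sum of the reciprocal squared singular values of $\A'_\Lambda$, and by Jensen's inequality this is at least $s^2\sigma^2/\|\A'_\Lambda\|_F^2$. This argument appears in the appendix of Cand\`es and Davenport~\cite{CD}.

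\subsection{Adaptive sensing}

In the adaptive model the signal $\x\in\C^n$ has at most $s$ nonzeros, where $1\le s\le n$, and the data are
\begin{equation}\label{eq:model}
y_i=\ba_i\x+z_i,\qquad i=1,\dots,m.
\end{equation}
The row vector $\ba_i$ may depend on the earlier rows and observations. We write $\A'$ for the $m\times n$ matrix of selected rows. A \emph{procedure} consists of a measurable selection rule and a measurable estimate $\widehat\x$. It may use an independent random seed; all densities and conditional expectations below are understood to be conditional on this seed. Thus $\A'=\A'(\y)$ and $\widehat\x=\widehat\x(\y)$.

The $z_i$ are independent centered Gaussians of variance $\sigma^2>0$. Since the measurements are complex, this can be read in two ways, and we treat both. By \emph{complex noise} we mean that the real and imaginary parts of $z_i$ are independent $\mathcal N(0,\sigma^2/2)$ variables.\footnote{Giving each part variance $\sigma^2$ instead just doubles the lower bounds.} By \emph{real noise} we mean that $z_i$ is a real $\mathcal N(0,\sigma^2)$ variable.

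For arbitrary unit-norm rows, Arias-Castro, Cand\`es, and Davenport~\cite{ACD} proved a lower bound of order $ns\sigma^2/m$; see also Castro~\cite{Castro}. Their proof uses a product prior and treats the coordinates separately, in the spirit of Assouad's lemma~\cite{Assouad}. Its hard signals are those too weak for their support to be found, so it does not address high SNR.

\subsection{Constrained sensing}

Now let the rows be restricted to a given ensemble, with repetitions allowed. Hassanieh, Indyk, Katabi, and Price~\cite[Thm.~6.1]{HIKP} used the constant modulus of the Fourier entries to bound the number of adaptive samples needed for approximate sparse recovery. For the MSE, the closest work is~\cite{DMNW} itself, where weak signals are excluded by requiring $\|\x\|_2\ge R$. The proof there takes a Gaussian prior with a ball removed, evaluates the Bayes estimator of the untruncated prior through a singular value decomposition, passes to a limit, and applies Jensen's inequality. The convergence of the truncated Bayes risk is asserted without proof, and the selected matrix is treated as fixed in the risk calculation.

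Two general methods are also available. Khamaru, Deshpande, Lattimore, Mackey, and Wainwright~\cite[Thm.~2(a)]{KDLMW} analyze the full Gaussian posterior under an adaptive design. To deduce the bound of~\cite{DMNW} in this way, one must still bound the trace of an inverse matrix and account for the missing ball. Alternatively, one can use the van Trees inequality~\cite{GL}, which involves a smooth prior avoiding the ball, an integration by parts, the Cauchy--Schwarz inequality, and the chain rule for Fisher information. (For fixed experiments, it is well known that many restrictions of the parameter space leave the minimax risk unchanged~\cite{MS}.)

We keep the fixed support and the widening Gaussian prior of~\cite{DMNW}, and we use the usual factorization of an adaptive likelihood~\cite[Eq.~(2.3)]{ACD}. The remaining steps are replaced by a single conditioning. Revealing nuisance parameters is an old device for lower bounds (e.g.,~\cite{MC}), and the law of one Gaussian coordinate given the others is standard (e.g.,~\cite{Besag}). Our contribution is the observation that here this one step removes both the matrix analysis and the difficulty caused by the constraint $\|\x\|_2\ge R$. None of the results cited above is assumed in the proofs.

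\subsection{Organization}

Section~\ref{sec:lower} states the bounds for Fourier and restricted isometry ensembles and proves them for complex noise. Section~\ref{sec:real} carries the argument over to real noise. Section~\ref{sec:disc} contains some closing remarks.

\section{Lower bounds through conditioning}\label{sec:lower}

We start with the $n\times n$ discrete Fourier transform (DFT) matrix $\F$, given by
\[
f_{jk}=\frac1{\sqrt n}\exp(-2\pi\sqrt{-1}\,jk/n),\qquad j,k=0,\dots,n-1.
\]

\begin{theorem}[{\cite[Thm.~1]{DMNW}}]\label{thm:dft}
Let the noise in~\eqref{eq:model} be complex or real, and let $R\ge0$. Every adaptive procedure that selects its measurements from the rows of $\F$ satisfies
\begin{equation}\label{eq:dft}
\sup_{\substack{\|\x\|_0\le s\\ \|\x\|_2\ge R}}\E\|\widehat\x-\x\|_2^2\ \ge\ \frac nm\,s\sigma^2 .
\end{equation}
\end{theorem}

The constant cannot be raised in general: if $s=n$ and $n$ divides $m$, then using every row equally often and setting $\widehat\x=\frac nm(\A')^*\y$ gives equality. As in the model of~\cite{DMNW}, the supremum is over complex signals.\footnote{This is necessary. If $s=m=n\ge3$ and $\x$ is known to be real, then taking $\A'=\F$ and $\widehat\x=\re(\F^*\y)$ gives an MSE below $n\sigma^2$ for both kinds of noise.} From now on, $r$ denotes the left side of~\eqref{eq:dft} for the procedure under consideration.

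\begin{proof}[Proof of Theorem~\ref{thm:dft} for complex noise]
Fix a set $\Lambda$ of $s$ indices. Draw $\x$ supported on $\Lambda$, with the real and imaginary parts $t_1,\dots,t_{2s}$ of its entries independent $\mathcal N(0,\rho^2/2)$. Let $\widehat t_1,\dots,\widehat t_{2s}$ be the corresponding coordinates of $\widehat\x$. Multiplying the prior density by the successive conditional densities of $y_1,\dots,y_m$ shows that the joint density of $(\x,\y)$ is a constant times
\begin{equation}\label{eq:density}
\exp\left(-\frac{\|\x\|_2^2}{\rho^2}-\frac{\|\y-\A'(\y)\x\|_2^2}{\sigma^2}\right).
\end{equation}

Fix $k$, and condition on $\y$ and on all $t_\ell$ with $\ell\ne k$. This fixes $\A'$ and $\widehat t_k$. Whichever rows were selected, each column of $\A'$ has squared norm $m/n$. The exponent in~\eqref{eq:density} is therefore a quadratic in $t_k$ with leading coefficient $-\kappa$, where
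\[
\kappa=\frac1{\rho^2}+\frac m{n\sigma^2}.
\]
So $t_k$ is conditionally Gaussian with variance $1/(2\kappa)$, and the conditional mean of $(\widehat t_k-t_k)^2$ is at least $1/(2\kappa)$.

The conditioning also determines the event $G_k=\{|t_\ell|\ge R\text{ for all }\ell\ne k\}$, and this event implies $\|\x\|_2\ge R$ because $2s\ge2$. Hence, averaging over the prior as well as the noise,
\begin{equation}\label{eq:chain}
r\ \ge\ \E\bigl[\|\widehat\x-\x\|_2^2\,\one_{\{\|\x\|_2\ge R\}}\bigr]
\ \ge\ \sum_{k=1}^{2s}\E\bigl[(\widehat t_k-t_k)^2\,\one_{G_k}\bigr]
\ \ge\ \sum_{k=1}^{2s}\frac{\PP(G_k)}{2\kappa}.
\end{equation}
As $\rho\to\infty$ we have $\PP(G_k)\to1$ and $\kappa\to m/(n\sigma^2)$, which gives~\eqref{eq:dft}.
\end{proof}

The second lower bound of~\cite{DMNW} concerns ensembles whose random submatrices have the restricted isometry property (RIP).

\begin{definition}[{\cite[Def.~1]{DMNW}}]
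Given $m\le n$, an $n\times n$ matrix $\A$ with rows of norm one is called an \emph{RIP ensemble} if the following holds whenever $m\le m'\le n$. Outside an event of probability less than $1/(2n)$, the matrix $\widetilde\A$ formed from a uniformly random set of $m'$ rows obeys
\begin{equation}\label{eq:rip}
\frac{m'}{2n}\|\bu\|_2^2\le\|\widetilde\A\bu\|_2^2\le\frac{3m'}{2n}\|\bu\|_2^2
\qquad\text{for every $s$-sparse }\bu .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:rip}
Let $\A$ be an RIP ensemble and let $R\ge0$. Suppose that the noise is complex, or that the noise and $\A$ are both real. Every adaptive procedure that selects its measurements from the rows of $\A$ satisfies
\begin{equation}\label{eq:ripbound}
\sup_{\substack{\|\x\|_0\le s\\ \|\x\|_2\ge R}}\E\|\widehat\x-\x\|_2^2\ \ge\ \frac{2sn}{3m^2}\,s\sigma^2 .
\end{equation}
\end{theorem}

This is twice the bound in~\cite[Thm.~2]{DMNW}, and we use only the upper inequality in~\eqref{eq:rip} with $m'=m$. For a general complex ensemble with real noise, no positive lower bound is possible.\footnote{Take $n=m=4$ and $s=1$, and normalize the rows $(1,1,1,1)$, $(-3,-1,1,3)$, $\sqrt{-1}\,(1,-1,-1,1)$, and $\sqrt{-1}\,(-1,3,-3,1)$. The result is unitary, hence an RIP ensemble. With real noise, $\im\y$ contains two exact measurements of $\im\x$ from the first pair of rows and two of $\re\x$ from the second. Within each pair no two columns are parallel, so a $1$-sparse $\x$ is determined exactly.}

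\begin{proof}[Proof of Theorem~\ref{thm:rip} for complex noise]
Fix $\Lambda$ of size $s$ and a row $\ba$ of $\A$. A random set of $m$ rows contains $\ba$ with probability $m/n>1/(2n)$, so some $m\times n$ submatrix $\widetilde\A$ contains $\ba$ and obeys~\eqref{eq:rip}. Let $\bu$ agree with $\ba^*$ on $\Lambda$ and vanish elsewhere. Then
\[
\|\ba_\Lambda\|_2^4=|\ba\bu|^2\le\|\widetilde\A\bu\|_2^2\le\frac{3m}{2n}\|\ba_\Lambda\|_2^2 .
\]
Thus $\|\ba_\Lambda\|_2^2\le 3m/(2n)$, and every selection of $m$ rows satisfies
\begin{equation}\label{eq:energy}
\|\A'_\Lambda\|_F^2\le B:=\frac{3m^2}{2n}.
\end{equation}

Now use the same prior and conditioning as before. The coefficient $\kappa$ becomes $\kappa_k=\rho^{-2}+\|\bv_k\|_2^2/\sigma^2$, where $\bv_k=\bv_k(\y)$ is the column of $\A'$ multiplying the entry of $\x$ to which $t_k$ belongs. Each column of $\A'_\Lambda$ occurs twice, so $\sum_k\kappa_k\le2(s/\rho^2+B/\sigma^2)$. Arguing as in~\eqref{eq:chain} and using $\sum_k1/\kappa_k\ge(2s)^2/\sum_k\kappa_k$, we obtain
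\[
r\ \ge\ \E\sum_{k=1}^{2s}\frac{\one_{G_k}}{2\kappa_k}
\ \ge\ \PP\Bigl(\bigcap_kG_k\Bigr)\frac{s^2}{s/\rho^2+B/\sigma^2}.
\]
Letting $\rho\to\infty$ gives $r\ge s^2\sigma^2/B$, which is~\eqref{eq:ripbound}.
\end{proof}

\section{Case study: real-valued noise}\label{sec:real}

With real noise, the imaginary part of each measurement is seen exactly. We therefore let the prior vary only in directions whose measurements are real. The conditioning is unchanged, and the events $G_k$ are no longer needed, since a fixed imaginary offset keeps the signal large.

\begin{lem}\label{lem:real}
Let the noise be real and let $|\Lambda|=s$. Suppose that the space of complex vectors supported on $\Lambda$ has an orthonormal basis $\bu_1,\dots,\bu_s$ such that $\ba\bu_k$ is real for every $k$ and every allowed row $\ba$. If $\|\A'_\Lambda\|_F^2\le B$ for every selection of $m$ rows, then $r\ge s^2\sigma^2/B$.
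\end{lem}

\begin{proof}
Draw $\x=\sqrt{-1}\,R\bu_1+\sum_kt_k\bu_k$, where $t_1,\dots,t_s$ are independent $\mathcal N(0,\rho^2)$. Then $\|\x\|_2^2=R^2+\|\bt\|_2^2\ge R^2$. Since $\im y_i=R\,\ba_i\bu_1$ is determined by $\ba_i$, induction on $i$ shows that the rows and observations, and hence $\widehat\x$, are functions of $\re\y$. The joint density of $(\bt,\re\y)$ is a constant times
\[
\exp\left(-\frac{\|\bt\|_2^2}{2\rho^2}-\frac{\|\re\y-\sum_kt_k\A'\bu_k\|_2^2}{2\sigma^2}\right).
\]
Given $\re\y$ and the other coordinates, $t_k$ is thus Gaussian with variance $1/\kappa_k$, where $\kappa_k=\rho^{-2}+\|\A'\bu_k\|_2^2/\sigma^2$. Put $\widehat t_k=\re(\bu_k^*\widehat\x)$. Since the $\bu_k$ are orthonormal and $\sum_k\|\A'\bu_k\|_2^2=\|\A'_\Lambda\|_F^2\le B$,
\[
r\ \ge\ \sum_{k=1}^s\E(\widehat t_k-t_k)^2\ \ge\ \E\sum_{k=1}^s\frac1{\kappa_k}\ \ge\ \frac{s^2}{s/\rho^2+B/\sigma^2}.
\]
Let $\rho\to\infty$.
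\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dft} and~\ref{thm:rip} for real noise]
For Theorem~\ref{thm:dft}, choose $\Lambda$ of size $s$ with $\Lambda=-\Lambda$ modulo $n$. If $s=n$, take all indices; otherwise take $\pm1,\dots,\pm\lfloor s/2\rfloor$, together with $0$ when $s$ is odd. As a basis, use the coordinate vector $\be_j$ when $j\equiv-j$, and
\[
\frac{\be_j+\be_{-j}}{\sqrt2},\qquad\frac{\sqrt{-1}\,(\be_j-\be_{-j})}{\sqrt2}
\]
for each remaining pair $\{j,-j\}$ in $\Lambda$. These vectors have real DFTs, so Lemma~\ref{lem:real} applies with $B=sm/n$. For Theorem~\ref{thm:rip}, apply the lemma to the coordinate vectors on any $\Lambda$ of size $s$, with $B$ from~\eqref{eq:energy}.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:dft} for complex noise explains why adaptivity gains so little with Fourier measurements. Once the rest of the signal is known, every frequency is equally informative about the coordinate that remains, so the choice among them has no effect on its variance. Only the modulus of the entries of $\F$ was used. The same proof therefore covers any ensemble with entries of modulus $1/\sqrt n$, such as normalized $\pm1$ patterns or Fourier samples off the grid. It also allows the support $\Lambda$ to be arbitrary and known to the procedure. Finally, $G_k$ forces every entry on $\Lambda$ to have modulus at least $R$. With complex noise, both theorems thus remain true when the supremum is restricted to signals with $\min_{j\in\Lambda}|x_j|\ge R$.

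\end{document}
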